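# SHARP DEPENDENCE ON THE CONNECTIVITY PERIOD OF GRADIENT-BASED RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lakshmanan and de Farias analyzed a gradient method by which $n$ agents with smooth concave utilities share $m$ resources over a network that is connected only across windows of $\kappa$ iterations. Their bound on the number of windows needed to equalize the gradients is linear in $\kappa$, whereas for one resource $\kappa$ can be removed. We find the exact power of $\kappa$ for this method, with their step size, for every fixed $n\ge3$. The factor $\kappa$ in their bound can be replaced by $\kappa^{1-2/(\lfloor n/2\rfloor+1)}$. For the best iterate, and for the objective gap relative to the diameter of the initial level set, the factor is $\kappa^{1-2/\lceil n/2\rceil}$. When $m\ge 11n^2$, each positive power is attained, up to a constant depending on $n$, for all large $\kappa$ and all sufficiently long horizons. The examples use a periodic network with at most one active link at a time.

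**Key words.** resource allocation, dynamic networks, lower bounds, convex interpolation

**AMS subject classifications.** 90C25, 90C60, 91B32

## 1. Introduction.

Suppose that $n$ agents must divide a vector $B\in\mathbb R^m$ of resources, and that agent $i$ values its share by a concave function $f_i$ with an $L$-Lipschitz gradient. The best division solves

$$\max_{\lambda_1,\dots,\lambda_n\in\mathbb R^m}\ f(\lambda)=\frac1n\sum_{i=1}^n f_i(\lambda_i)\qquad\text{s.t.}\quad\sum_{i=1}^n\lambda_i=B.\tag{1}$$

In the method of Lakshmanan and de Farias [5], agent $i$ trades with its current neighbors $N_i(t)$ by the rule

$$\lambda_i^{t+1}=\lambda_i^t+\frac{1}{2Ln}\sum_{j\in N_i(t)}\big(\nabla f_i(\lambda_i^t)-\nabla f_j(\lambda_j^t)\big).\tag{2}$$

Time is divided into windows of at most $\kappa$ iterations, and the links used in each window connect all agents. Theorem 3.1 of [5] bounds the smallest squared gradient disagreement at the starts of the first $p$ windows by $O(n^4\kappa L\Delta_1/p)$, where $\Delta_1$ is the initial objective gap. The window length thus enters the running time twice: through the length of each window, and through the number of windows.

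For one resource the second factor is unnecessary (see section 5). We show that for several resources a definite part of it is necessary. Put

$$\alpha_n=1-\frac{2}{\lfloor n/2\rfloor+1}.$$

For fixed $n$ and $m\ge11n^2$, the exact powers of $\kappa$ in the number of windows are as follows.

| Number of agents $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Disagreement at window starts, $\alpha_n$ | 0 | 1/3 | 1/3 | 1/2 | 1/2 | 3/5 |
| Best iterate or objective gap, $\alpha_{n-1}$ | 0 | 0 | 1/3 | 1/3 | 1/2 | 1/2 |

The objective gap is measured against the squared diameter of the initial level set. With five agents, for instance, the worst-case number of iterations at high accuracy grows as $\kappa^{4/3}$.

The cause is a drift of gradients. An isolated pair of agents cannot change its gradients much without a comparable gain in utility. Three agents can: by passing resources around slowly, they move their nearly common gradient a long way at little gain. Each additional pair of agents makes this cheaper. Such a group can commute between two agents whose gradients are far apart, agreeing with each when they meet, so that little is ever traded between the two.

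Rules of the form (2) go back to Ho, Servi, and Suri [2], and their weights on a fixed graph are optimized in [12]. For $m=1$, Doan and Olshevsky [1] give a variant whose objective gap after $p$ windows is $O(n^2LD^2/p)$, with $D$ the level-set diameter and no factor $\kappa$. Their proof, like the analysis of averaging in [7], sorts the gradients, which is possible only on the line. For vector variables, Wu and Lu [11] obtain an $O(1/p)$ objective bound whose constant again grows linearly with $\kappa$; a recent variant of their method appears in [6]. We know of no earlier bound for (2) with $m>1$ in which the number of windows is sublinear in $\kappa$, and of no earlier example in which it grows with $\kappa$.

Our drift estimate is analogous to Sakai's inequality for quasi-periodic products of projections [9]. His constant is quadratic in the period, and the divergent products of [3] show that it cannot be independent of the period. Neither result is used here. For the lower bounds we prescribe a trajectory and then fit functions to it by conjugation, which is the smooth convex interpolation technique of Taylor, Hendrickx, and Glineur [10].

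Section 2 fixes the model. Section 3 states the upper bounds and section 4 the matching examples. Section 5 discusses their scope. The proofs are collected in the appendix.

## 2. Communication model and notation.

The links at iteration $t$ form an undirected edge set $E(t)$. We make the assumptions of [5].

ASSUMPTION 2.1. *There are integers $1=T_1<T_2<\cdots$ with $T_{z+1}-T_z\le\kappa$ such that the edges used in each window $[T_z,T_{z+1})$ connect all agents.*

ASSUMPTION 2.2. *Each $f_i$ is concave with an $L$-Lipschitz gradient, problem (1) has an optimal solution $\lambda^*$, and $\lambda^1$ is feasible.*

Norms are Euclidean unless marked. Let

$$\Delta_t=f(\lambda^*)-f(\lambda^t),\qquad \tilde v_i^t=\nabla f_i(\lambda_i^t)-\frac1n\sum_j\nabla f_j(\lambda_j^t),$$

and let $D\le\infty$ be the diameter of the set of feasible $\lambda$ with $f(\lambda)\ge f(\lambda^1)$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The same convention applies to $O(\cdot)$.

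We work with the convex costs $\varphi_i=-f_i/L$ and call $g_i^t=\nabla\varphi_i(\lambda_i^t)$ the *price* of agent $i$. With $h=1/(2n)$, rule (2) becomes

$$\lambda_i^{t+1}=\lambda_i^t+h\sum_{j\in N_i(t)}(g_j^t-g_i^t).\tag{3}$$

## 3. Upper bounds.

A set of agents is *closed* on a time interval if no edge used in that interval joins it to its complement. Define

$$\mathcal E_t=\sum_{\{i,j\}\in E(t)}\|g_i^t-g_j^t\|^2,\qquad \mu[a,b)=\sum_{t=a}^{b-1}(1+\mathcal E_t),\qquad \rho_k=\frac{\lceil k/2\rceil}{\lceil k/2\rceil+1}.$$

The first lemma limits the drift of prices in a closed group.

LEMMA 3.1. *If a set $S$ of at most $k$ agents is closed on $[a,b)$, then $\|g_i^b-g_i^a\|\le C\mu[a,b)^{\rho_k}$ for all $i\in S$.*

The second shows that, at the moment when a group becomes connected, its disagreement is governed by groups with two fewer members. This is why the exponents change only with every second agent.

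LEMMA 3.2. *Let a set $S$ of $k\ge3$ agents be closed on $[s,t+1)$. Suppose that it is connected by the edges of $[s,t+1)$ but not by those of $[s,t)$. Then $\|g_i^t-g_j^t\|\le C\mu[s,t+1)^{\rho_{k-2}}$ for all $i,j\in S$.*

THEOREM 3.1. *Let $n\ge3$, let $m$ be arbitrary, and let Assumptions 2.1 and 2.2 hold. For every $p\ge1$, the iterates of (2) satisfy*

1. $\min_{z\le p}\|\tilde v^{T_z}\|^2\le C\kappa^{\alpha_n}L\Delta_1/p$;
2. $\min_{t<T_{p+1}}\|\tilde v^{t}\|^2\le C\kappa^{\alpha_{n-1}}L\Delta_1/p$;
3. $\Delta_{T_{p+1}}\le C\kappa^{\alpha_{n-1}}LD^2/p$.

## 4. Lower bounds.

Every positive exponent in Theorem 3.1 is attained.

THEOREM 4.1. *Let $n\ge4$, $m\ge11n^2$, $L>0$, $\kappa\ge\kappa_0(n)$, and $p\ge p_0(n,\kappa)$. There is an instance satisfying Assumptions 2.1 and 2.2 on which the iterates of (2) obey*

$$\min_{z\le p}\|\tilde v^{T_z}\|^2\ge c\,\kappa^{\alpha_n}L\Delta_1/p.$$

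*If $n\ge5$, there is also one on which*

$$\min_{t<T_{p+1}}\|\tilde v^t\|^2\ge c\,\kappa^{\alpha_{n-1}}L\Delta_1/p\qquad\text{and}\qquad\Delta_{T_{p+1}}\ge c\,\kappa^{\alpha_{n-1}}LD^2/p.$$

*In both instances $\Delta_1>0$, $D<\infty$, and $T_z=1+(z-1)\kappa$. The graph sequence has period $\kappa$, and each graph has at most one edge.*

In particular, let $n\ge5$, $m\ge11n^2$, and $\kappa\ge\kappa_0(n)$. For $\epsilon\le\epsilon_0(n,\kappa)$, the worst-case number of iterations that (2) needs to reach $\Delta_t\le\epsilon LD^2$ is

$$\Theta\big(\kappa^{2-2/\lceil n/2\rceil}/\epsilon\big).$$

**4.1. An idealized trading plan.** Fix $d\ge1$ with $n\ge2d+2$. Let $J$ be a large odd integer and put $q_l=J^{l-1}$ for $l=1,\dots,d+1$. We divide the agents into a *courier* $0$, *escorts* $\pm1,\dots,\pm d$, and $n-2d-1$ *anchors*. Each anchor is placed at one of the two *ends* $0$ and $J^d\mathbf e_{d+1}$ in $\mathbb Z^{d+1}$, where $\mathbf e_l$ is the $l$th unit vector.

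A *plan* is a periodic sequence of *sessions* $s\in\mathbb Z$. In session $s$ the courier meets one partner. Both adopt a price $\pi_s\in\mathbb R^m$, and they exchange goods, preserving the sum of their holdings. Holdings are periodic as well. The first $d+1$ coordinates of $\pi_s$ are the *position* of the session.

When a single agent is under discussion, we number its own sessions by $\nu\in\mathbb Z$. We write $\pi^\nu$ for the price of its session $\nu$, $Y^\nu\in\mathbb R^m$ for its holding just before that session, and $N$ for the number of its sessions per period. We write $|k|_N$ for the distance from $k$ to $N\mathbb Z$.

LEMMA 4.1. *For $m\ge11n^2$ and all large odd $J$, there is a plan with between $cJ^d$ and $CJ^d$ sessions per period that has the following properties.*

1. *For every agent, $N$ is a positive multiple of 4, $\|\pi^\nu-\pi^{\nu-1}\|\le C$, and $\|Y^{\nu+1}-Y^\nu\|\le CJ$.*
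2. *For every agent, $\langle\pi^{\nu-1},Y^\nu\rangle=\langle\pi^\nu,Y^\nu\rangle=0$, and for $k\not\equiv\nu-1,\nu\pmod N$,*
$$\langle\pi^k,Y^\nu\rangle\ge c\big(|k-\nu|_N+\|\pi^k-\pi^\nu\|^2\big).$$
3. *If the participants in session $s$ last adopted the prices $\pi'$ and $\pi''$, in either order, then $\langle\pi''-\pi',\pi_s-\pi'\rangle\ge2$.*
4. *Sessions with an anchor have its end as their position, and both ends occur as positions. The first price coordinate is 0 in sessions with escort $-1$ and 1 in sessions with escort $+1$. Each period contains at least $cJ^d$ disjoint trips from a session with $-1$ to a later session with $+1$.*

The prices travel a distance $J^d$ in $O(J^d)$ sessions, although no exchange is larger than $O(J)$. Property 2 says that an agent with allocation $-Y^\nu$ satisfies the inequalities required by convexity, with a large margin at all prices except the two adjacent ones.

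**4.2. Realization by the gradient rule.** Under (3), goods move only when prices differ. An exchange of size $J$ can be driven by a difference of order $1/J$ lasting $O(J^2)$ iterations, at a utility gain of order one. A period then takes $O(J^{d+2})$ iterations and gains $O(J^d)$, while the squared disagreement is of order $J^{2d}$.

The gain must come from a net flow of goods between two agents, which we call the *terminals*. We allow two choices: escorts $-1$ and $+1$, with $l=1$; or anchors at $0$ and at $J^d\mathbf e_{d+1}$, with $l=d+1$. In either case the $l$th price coordinate is always $0$ at the first terminal and $q_l$ at the second.

LEMMA 4.2. *For either choice of terminals and all large odd $J$, there is an integer $\tau\le CJ^2$ with the following property. Replace each session by $\tau$ iterations whose only edge joins its participants. Then there are vectors $\lambda_i^t,g_i^t$ and numbers $\psi_i^t$, $t\in\mathbb Z$, constant while agent $i$ is idle, such that:*

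1. *Equation (3) holds. All sequences have the period of the plan, except that each terminal's allocation changes per period by a fixed multiple of $\mathbf e_l$ of norm at most $CJ^d/q_l$.*
2. *During session $s$ each participant's price moves along a segment. The segment ends at $\pi_s$ for the partner, and within $1/J$ of $\pi_s$ for the courier.*
3. *For all $i,t_0,t_1$, we have $\psi_i^{t_1}\ge\psi_i^{t_0}+\langle\lambda_i^{t_0}-g_i^{t_0},\,g_i^{t_1}-g_i^{t_0}\rangle$.*

Part 3 allows us to fit convex costs with 1-Lipschitz gradients to any finite part of the trajectory.

## 5. Discussion.

The loss requires more than one resource, as the sorting argument of [1, 7] shows. If $m=1$, each new price is a convex combination of the old prices of the agent and its neighbors. The largest gap between the sorted prices at time $T_z$ therefore persists until an edge crosses it. Hence $\|\tilde v^{T_z}\|^2\le CL^2\sum_{t\in[T_z,T_{z+1})}\mathcal E_t$, and Theorem 3.1 holds with exponent zero. We have not determined the exponents for $2\le m<11n^2$.

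Theorem 4.1 is about rule (2), and other algorithms can avoid it. Given a tolerance $\epsilon$, suppose that agents ignore every link whose gradient difference is at most $\epsilon$. A window with a trade then gains at least $c\epsilon^2/L$, and in a window without trades all gradients are within $n\epsilon$ of each other. Thus $O(1+L\Delta_1/\epsilon^2)$ windows suffice to reach such a state, whatever $\kappa$ is. The slowdown of (2) is caused by its small trades, even though each of them improves the objective.

We have not optimized the dependence on $n$, so Theorem 3.1 improves on [5] when $\kappa$ is large relative to $n$. The utilities in Theorem 4.1 depend on the horizon $p$ and are not required to be strongly concave.

## Appendix A. Proofs.

Dividing the utilities by $L$ leaves the iterates unchanged, so we take $L=1$. Let $\Phi(\lambda)=\sum_i\varphi_i(\lambda_i)$. We use the standard inequalities [8, Theorem 2.1.5]

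$$\varphi_i(x)-\varphi_i(y)-\langle\nabla\varphi_i(y),x-y\rangle\ge\tfrac12\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2,\tag{4}$$

$$\langle\nabla\varphi_i(x)-\nabla\varphi_i(y),x-y\rangle\ge\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2.\tag{5}$$

A graph Laplacian on $n$ vertices has norm at most $n$, so $\|\lambda^{t+1}-\lambda^t\|^2\le h^2n\mathcal E_t$. Also $\langle g^t,\lambda^{t+1}-\lambda^t\rangle=-h\mathcal E_t$. Smoothness therefore gives

$$\|g^{t+1}-g^t\|\le\|\lambda^{t+1}-\lambda^t\|\le\sqrt{\mathcal E_t},\qquad\Phi(\lambda^t)-\Phi(\lambda^{t+1})\ge\tfrac h2\mathcal E_t.\tag{6}$$

### Proof of Lemmas 3.1 and 3.2.

We begin with an observation. Suppose that a set of agents is connected by the edges of $[s,t+1)$, and that each member's price varies by at most $\theta$ over the times $s,\dots,t$. Following a spanning tree shows that any two of the members' prices at these times differ by at most

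$$C\big(\theta+\mu[s,t+1)^{1/2}\big).\tag{7}$$

We prove the lemmas together by induction on $k$. Note that $\rho_k\ge1/2$ is nondecreasing in $k$, and that $\mu\ge1$ on nonempty intervals.

*Lemma 3.1 for $k\le2$.* An isolated agent does not move. For a closed pair $\{1,2\}$ with total allocation $w$, each active iteration is a gradient step of size $h$ on $F(y)=\varphi_1(y)+\varphi_2(w-y)$, with $y^t=\lambda_1^t$. This function is convex with a 2-Lipschitz gradient. The step is therefore nonexpansive, and $\|\nabla F(y^t)\|$ is nonincreasing. By (4),

$$\tfrac12\sum_{i=1}^2\|g_i^a-g_i^b\|^2\le F(y^a)-F(y^b)+\langle\nabla F(y^b),y^b-y^a\rangle.$$

By convexity, $F(y^a)-F(y^b)\le h\sum\|\nabla F(y^t)\|^2$, where the sum is over the active iterations. The inner product has the same bound because the gradient norms are nonincreasing. The right side is thus at most $2h\mu[a,b)$.

Now let $k\ge3$, assume Lemma 3.1 for smaller sets, and put $\rho=\rho_{k-2}$.

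*Lemma 3.2 for $k$.* If all components of $S$ on $[s,t)$ have at most $k-2$ members, apply the induction hypothesis to them and use (7).

Otherwise the components are a set $S'$ of size $k-1$ and a single agent. Let $s'$ be the latest time such that the edges of $[s',t)$ connect $S'$. On $[s'+1,t)$ the components of $S'$ have at most $k-2$ members. The induction hypothesis, together with (6) for iteration $s'$, shows that each price in $S'$ varies by at most $C\mu[s,t+1)^\rho$ over the times $s',\dots,t$. By (7), the claim holds within $S'$. The remaining agent has a neighbor in $S'$ at time $t$, and their prices differ by at most $\sqrt{\mathcal E_t}$.

*Lemma 3.1 for $|S|=k$.* Write $\mu=\mu[a,b)$ and $u=\mu^{\rho_k}$. Since $\rho_k(2-\rho)=1$, we have $\mu=u^{2-\rho}$.

Set $s_1=a$. Let $t_r$ be the first time at which the edges of $[s_r,t_r+1)$ connect $S$, and set $s_{r+1}=t_r+1$. Continue as long as $t_r<b$. If there is no $t_1$, then $S$ splits into smaller closed sets and we are done. The same reasoning and (6) handle the time before $t_1$ and after the last $t_r$.

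Put $\mu_r=\mu[s_r,t_r+1)$, so that $\sum_r\mu_r\le\mu$. By Lemma 3.2, the prices in $S$ at time $t_r$ are within $C\mu_r^\rho$ of each other. On $[s_{r+1},t_{r+1})$ some component of $S$ has at most $\lfloor k/2\rfloor\le k-2$ members. Applying the induction hypothesis to this component and comparing the other agents with it at both ends gives

$$\|g_i^{t_{r+1}}-g_i^{t_r}\|\le C(\mu_r^\rho+\mu_{r+1}^\rho)\qquad(i\in S).\tag{8}$$

Call $r$ *short* if $\mu_r\le u$. If short indices exist, let $t'$ and $t''$ be the times $t_r$ of the first and the last one. Fix $j\in S$. The total allocation of $S$ is constant, so (5) and (6) yield

$$\sum_{i\in S}\|g_i^{t''}-g_i^{t'}\|^2\le\sum_{i\in S}\big\langle(g_i^{t''}-g_j^{t''})-(g_i^{t'}-g_j^{t'}),\,\lambda_i^{t''}-\lambda_i^{t'}\big\rangle\le Cu^\rho\mu=Cu^2.$$

Before $t'$ and after $t''$, or throughout if no index is short, we sum (8). At most two short indices occur in this sum, and the others satisfy $\mu_r^\rho\le\mu_ru^{\rho-1}$. The sum is at most $C(u^\rho+\mu u^{\rho-1})\le Cu$. □

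### Proof of Theorem 3.1.

Fix a window, and let $W_z$ be the sum of $\mathcal E_t$ over it. Let $t_z$ be the first time at which the edges of $[T_z,t_z+1)$ connect all agents. We claim that

$$\|\tilde v^{T_z}\|^2\le C\kappa^{\alpha_n}W_z,\qquad\|\tilde v^{t_z}\|^2\le C\kappa^{\alpha_{n-1}}W_z.\tag{9}$$

If $W_z=0$, nothing moves and all prices agree. Otherwise, replace each $\varphi_i(x)$ by $\sigma^2\varphi_i(x/\sigma)$ and $\lambda^1$ by $\sigma\lambda^1$, where $\sigma^2=\kappa/W_z$. This preserves smoothness and multiplies all allocations and prices by $\sigma$. The window then has $\mu\le2\kappa$.

The components on $[T_z,t_z)$ have at most $n-1$ members. In terms of the original prices, Lemma 3.1 and (7) give $\sigma\|\tilde v^{T_z}\|\le C\kappa^{\rho_{n-1}}$, and Lemma 3.2 gives $\sigma\|\tilde v^{t_z}\|\le C\kappa^{\rho_{n-2}}$. Since $2\rho_{k-1}-1=\alpha_k$, this proves (9).

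By (6), $W_z\le C(\Delta_{T_z}-\Delta_{T_{z+1}})$. Summing (9) over $z$ proves parts 1 and 2.

For part 3, assume $0<D<\infty$. Convexity and feasibility give $\Delta_{T_{z+1}}\le\Delta_{t_z}\le D\|\tilde v^{t_z}\|$. Hence, with $K=C\kappa^{\alpha_{n-1}}D^2$,

$$\Delta_{T_{z+1}}+\Delta_{T_{z+1}}^2/K\le\Delta_{T_z}.$$

Smoothness gives $\Delta_1\le D^2/2\le K$. The bound $\Delta_{T_z}\le2K/z$ follows by induction, because $\frac1{z+1}+\frac2{(z+1)^2}\ge\frac1z$. □

### Proof of Lemma 4.1.

Put $U(\theta)=(1,\cos\theta,\sin\theta)$ and $V(\theta)=(1,-\cos\theta,-\sin\theta)$. Then

$$\langle U(\theta),V(\theta')\rangle=1-\cos(\theta-\theta')\ge0,$$

and this is at least $2(\theta-\theta')^2/\pi^2$ when $|\theta-\theta'|\le\pi$. In this proof, distances between positions are measured in the maximum norm.

*Step 1: the walk.* Start with the closed lattice walk that takes the courier straight from one end to the other and back. For $l=d,d-1,\dots,1$, cut the current walk into pieces of $q_l$ steps. Replace each piece $W$, from $a$ to $b$, by five stretches of $q_l$ steps:

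1. $W$;
2. $W$ backwards;
3. the segment from $a$ to $a+q_l\mathbf e_l$;
4. the translate $W+q_l\mathbf e_l$;
5. the segment from $b+q_l\mathbf e_l$ to $b$.

Escort $-l$ accompanies the courier on the first stretch, and escort $+l$ on the fourth. Escorts introduced earlier keep their steps in the first stretch. An escort moves only when accompanying the courier, which always finds it where it was left.

Call the final walk a *lap*. It has $2\cdot5^dJ^d$ steps and lies in $\prod_l[0,q_l]$. Each replacement made at level $l$ has grown into an *$l$-cycle* of $5^lq_l$ steps, in which the courier meets both $-l$ and $+l$. The $l$-cycles partition the lap. Escort $-l$ always has $x_l=0$, and escort $+l$ always has $x_l=q_l$. Escorts $\pm1$ are always within distance 1 of the courier. We repeat the lap periodically.

*Step 2: a scalar construction.* Let $R>0$, $\theta=1/(4J)$, and $\chi(\xi)=\max\{0,1-|\xi|\}$. Define maps from $\mathbb R$ to $\mathbb R^4\otimes\mathbb R^3$ by

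$$P(\xi)=R\sum_{k\in\mathbb Z}\chi(\xi/R-k)\,\mathbf e_{k\bmod4}\otimes U(k\theta),\qquad Q(w)=RJ^2\sum_{k=\lfloor w/R\rfloor-1}^{\lfloor w/R\rfloor+2}\mathbf e_{k\bmod4}\otimes V(k\theta).$$

The map $P$ is 2-Lipschitz and $\|P\|\le2R$. When $\lfloor w/R\rfloor$ increases by one, a single index $k$ in $Q$ is replaced by $k+4$. Therefore

$$\|Q(w)-Q(w')\|\le J(|w-w'|+R).\tag{10}$$

The product $\langle P(\xi),Q(w)\rangle$ is a convex combination of numbers $R^2J^2(1-\cos((k-k')\theta))$. Here $|k-\xi/R|<1$, and $k'$ is the index in $Q(w)$ congruent to $k$ modulo 4. If $|\xi-w|\le R$, then $k'=k$. In general, $|k-k'|$ is within 3 of $|\xi-w|/R$. Since $(8J+3)\theta<\pi$, we obtain

$$\langle P(\xi),Q(w)\rangle\ \begin{cases}\ge0&\text{always},\\=0&\text{if }|\xi-w|\le R,\\ \ge c|\xi-w|^2&\text{if }6R\le|\xi-w|\le8JR.\end{cases}\tag{11}$$

For $l\le d$, take $R=R_l=5^{d+1}q_l$ and apply $P$ and $Q$ to each coordinate of a position. This gives maps $P_l$ and $Q_l$ into $\mathbb R^{12(d+1)}$. We call $Q_l(w)$ a *coin* with *label* $w$.

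*Step 3: circulation of coins.* All holdings in the position coordinates are zero. For each $l\le d$ we add two blocks of coordinates, whose prices at position $x$ are

$$(x_l/q_l)P_l(x)\qquad\text{and}\qquad(1-x_l/q_l)P_l(x).$$

These are $C$-Lipschitz functions on $\prod_l[0,q_l]$. The *bank* of the first block is escort $-l$, and that of the second is escort $+l$. A bank always sees price zero in its own block, so its holding there plays no role in property 2. We let it hold minus the sum of the other holdings.

Consider one such block. Each anchor permanently holds a coin labeled with its end. Each escort other than the bank holds one coin, and the courier holds one spare coin for each such escort. There are two kinds of exchanges.

- Once in each $l$-cycle, while with the bank, the courier trades all its coins for coins labeled with the current position. We call this a *renewal*.
- Just before its first step after a renewal, an escort other than the bank swaps its coin for its spare.

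Renewals are at most $2\cdot5^lq_l$ steps apart. An escort moves only while holding a coin from the latest renewal, so its label is always within $2\cdot5^lq_l$ of its position. The courier keeps a returned coin only until the next renewal. Thus, apart from the bank's, every label is within $4\cdot5^lq_l\le R_l-1$ of its holder's position.

There are $O(J^d/q_l)$ exchanges per lap, each of norm $O(Jq_l)$ by (10). Split each into $q_l$ equal installments. At every moment, each agent other than the bank then holds a nonnegative combination of coins with total weight at least one, all labeled within $R_l-1$ of its position.

*Step 4: the sessions.* After each step of the walk, hold a session with every escort that took the step and with every anchor at the new position. Hold one session for each installment as well. If two consecutive sessions have the same partner, insert directly after the first a session with a different partner from $\{-1,+1\}$. The position of a session is always the current position of the partner, which is within 1 of the courier's.

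A lap now has between $cJ^d$ and $CJ^d$ sessions. Consecutive sessions of any one agent have positions $O(1)$ apart. Property 4 holds, with one trip in each 1-cycle. The period of the plan is four laps. Let $N_i$ be the number of sessions of agent $i$ in a period.

By (11), the coin blocks contribute a nonnegative amount to $\langle\pi^k,Y^\nu\rangle$, and they contribute zero for $k=\nu-1,\nu$. Let $X$ be the distance between the positions of the agent's sessions $k$ and $\nu$. We claim that

$$\text{the coin blocks contribute at least }cX^2\text{ if }X\ge7R_1.\tag{12}$$

Take the largest $l\le d$ with $X\ge7R_l$. Then $X\le7JR_l$. In a coordinate that attains $X$, the position of session $k$ differs from every relevant level-$l$ label by an amount in $[6X/7,\,8JR_l]$. The two price weights at level $l$ sum to one, and the weight of a block is zero if the agent is its bank. So (12) follows from (11).

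*Step 5: time stamps.* We must also separate sessions that have nearby positions. For each agent $i$, including the courier, define

$$u_i(\nu)=\big(U(2\pi J^l\nu/N_i)\big)_{l=0}^d,\qquad v_i(\nu)=\big(J^{1-l}N_i\,V(2\pi J^l\nu/N_i)\big)_{l=0}^d.$$

Then $\|u_i(\nu)\|^2=2(d+1)$, $\|v_i(\nu+1)-v_i(\nu)\|\le CJ$, and $\langle u_i(\nu),v_i(\nu)\rangle=0$. Moreover,

$$\langle u_i(k),v_i(\nu)\rangle\ge4|k-\nu|_{N_i}.\tag{13}$$

To see this, let $\ell=|k-\nu|_{N_i}\ge1$, and take the largest $l\le d$ for which $N'=N_i/J^l\ge2\ell$. Then $N'\le2J\ell$; for $l=d$ this holds because $N_i\le CJ^d$ and $J$ is large. The $l$th term of the product is at least $JN'\cdot8\ell^2/N'^2\ge4\ell$.

For each $i\ne0$ add three blocks $\mathcal A_i,\mathcal B_i^0,\mathcal B_i^1$. Suppose that session $s$ is the $\nu$th session of partner $i$. Its price is $u_0(s)$ in $\mathcal A_i$, is $\Gamma u_i(\nu)$ in $\mathcal B_i^{\nu\bmod2}$, and is zero in all the other new blocks. The constant $\Gamma\ge1$ is chosen in Step 6. The holdings are as follows.

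- In $\mathcal A_i$, agent $i$ holds zero. Before session $s$ the courier holds $v_0(s-1)$ if $i$ was the partner in session $s-1$, and $v_0(s)$ otherwise. Since consecutive partners differ, this holding does not change in a session with $i$. In other sessions the partner supplies the change.
- Write $\hat v(\nu)$ for $v_i(\nu)$ placed in $\mathcal B_i^{\nu\bmod2}$. Before the $\nu$th session of $i$, that agent holds $\hat v(\nu-1)+\hat v(\nu)$, and the courier holds $\hat v(\nu)+\hat v(\nu+1)$. They swap these holdings. In the next session the courier changes its holding to $\hat v(\nu+1)+\hat v(\nu+2)$ by trading with its new partner.

All these exchanges have norm $O(J)$. An agent other than $0$ and $i$ always sees price zero in the blocks of $i$, so we need only check that its holdings there are periodic. Its exchanges are differences of stamps, in which the constant coordinates cancel. A shift by two laps preserves the parity of $\nu$ and, because $J$ is odd, negates all trigonometric coordinates. Its exchanges therefore sum to zero over a period.

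*Step 6: verification.* Property 1 is now clear. The stamps contribute zero to $\langle\pi^k,Y^\nu\rangle$ for $k=\nu-1,\nu$, and every block contributes a nonnegative amount for all $k$. For $k\not\equiv\nu-1,\nu$, inequality (13) gives a contribution of at least

$$4\min\{|k-\nu|_N,\ |k-\nu+1|_N\}\ge2|k-\nu|_N.$$

Here we use the $\mathcal A$ blocks for the courier and the $\mathcal B$ blocks for the other agents. Since $\|\pi^k-\pi^\nu\|\le C(X+1)$, this bound and (12) prove property 2.

In property 3, the $\mathcal B$ parts of $\pi',\pi'',\pi_s$ lie in three different blocks. They contribute $2(d+1)\Gamma^2$ to the inner product. The remaining coordinates contribute at least $-C$, independently of $\Gamma$. A large constant $\Gamma$ proves property 3.

Finally, we have used $(d+1)(1+24d+9(n-1))\le11n^2$ coordinates. Any further coordinates are set to zero. □

### Proof of Lemma 4.2.

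We use constants $K_1\le K_0\le M$, all at least one and chosen in this order depending only on $n$. Afterward $J$ is taken large. In this proof, $c$, $C$, and $O(\cdot)$ do not depend on these three choices.

*Step 1: allocations between sessions.* Take parameters $\zeta_i\in[-K_1,K_1]$ for $i\ne0$ and $\zeta_0\in[-K_0,K_0]$. Prescribe an agent's allocation before its session $\nu$ as

$$\bar\lambda^\nu=-MY^\nu+o^\nu.$$

For $i\ne0$, the offset is $o^\nu=\zeta_i(\pi^\nu-\pi^{\nu-1})$. The courier's offset is minus the sum of the current offsets of the others, plus a cargo.

To define the cargo, select between $cJ^d/q_l$ and $CJ^d/q_l$ disjoint trips per period from the first terminal to the second. On each trip the courier takes $\zeta_0\mathbf e_l$ from the first terminal and delivers it to the second. The resulting cumulative multiples of $\mathbf e_l$ are added to the terminals' allocations. They are orthogonal to all differences of a terminal's prices, so we omit them from the inner products below.

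Every session preserves the total allocation, and $\|\bar\lambda^{\nu+1}-\bar\lambda^\nu\|\le CMJ$.

*Step 2: the iterations within a session.* The partner will end session $s$ at price $\pi_s$ and the courier at $\pi_s+\delta_s$, where $\delta_s$ is periodic and is determined below. For a fixed agent write

$$\tilde\pi^\nu=\pi^\nu+\delta^\nu,\qquad\eta^\nu=\tilde\pi^\nu-\tilde\pi^{\nu-1},$$

with $\delta^\nu=0$ unless the agent is the courier.

Fix $\varepsilon\in(0,1/2)$, depending only on $n$, such that $\varepsilon(\|\pi^\nu-\pi^{\nu-1}\|+2)^2\le h/2$ for all agents and sessions. Define

$$\omega_0=1,\qquad\omega_{r+1}=\max\{0,\ \omega_r-\varepsilon(\omega_r+1/\tau)\},\qquad A=\sum_{r\ge0}\omega_r\le1/\varepsilon.$$

We take $\tau=\lceil C_0M^2J^2\rceil$ with $C_0$ a large constant. The quantity $\omega_r+1/\tau$ decreases geometrically until $\omega_r$ vanishes, which takes $O(\log\tau)$ iterations. So $\omega_r=0$ for $r\ge J$ when $J$ is large.

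After $r$ iterations of its session $\nu$, where $0\le r\le\tau$, the agent's price is set to $\tilde\pi^\nu-\omega_r\eta^\nu$. Let $a^\nu$ and $b^\nu$ be the other participant's price minus the agent's own, at the start and at the end of the session. Under (3), iteration $r$ changes the allocation by $h(\omega_ra^\nu+(1-\omega_r)b^\nu)$. We therefore need

$$h\big(Aa^\nu+(\tau-A)b^\nu\big)=\bar\lambda^{\nu+1}-\bar\lambda^\nu.\tag{14}$$

By conservation, it suffices to impose this on the partner. It then prescribes $(\tau-A)\delta_s+A\delta_{s-1}$ to be a given vector of norm $O(MJ)$. This cyclic system is strictly diagonally dominant. Its unique solution is continuous in $\zeta$ and, for large $C_0$, satisfies

$$\max_s\|\delta_s\|\le\frac{CMJ}{\tau-2A}\le\frac1{MJ}.\tag{15}$$

Parts 1 and 2 of the lemma now hold for every $\zeta$. Since $\|a^\nu\|\le C$ and $b^\nu=\pm\delta_s$, we also have

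$$\lambda^t=\bar\lambda^\nu+O(1)\quad\text{at the states }r\le J\text{ of session }\nu.\tag{16}$$

*Step 3: choice of $\zeta$.* Fix an agent and put $y^t=\lambda^t-g^t$ and $\dot g^t=g^{t+1}-g^t$. Define $\psi$ by $\psi^0=0$ and

$$\psi^{t+1}-\psi^t=\langle y^t,\dot g^t\rangle.$$

These increments are periodic. We want their sum $Z$ over a period to vanish.

Over a period, $-\sum\langle g^t,\dot g^t\rangle=\frac12\sum\|\dot g^t\|^2=O(N)$. Prices change only in iterations $r<J$ of a session. By (16) and the equalities in Lemma 4.1(2),

$$Z=\sum_\nu\langle o^\nu,\eta^\nu\rangle-M\sum_\nu\langle Y^\nu,\delta^\nu-\delta^{\nu-1}\rangle+O(N).$$

The middle term equals $M\sum_\nu\langle Y^{\nu+1}-Y^\nu,\delta^\nu\rangle$, which is $O(N)$ by (15). Thus

$$Z_i=\zeta_i\sum_\nu\|\pi^\nu-\pi^{\nu-1}\|^2+O(N_i)\quad(i\ne0),$$

$$Z_0=\zeta_0\sum_{\text{trips}}\big(q_l+O(1/J)\big)+O(K_1J^d).$$

Properties 1 and 3 of the plan imply $\|\pi^\nu-\pi^{\nu-1}\|\ge c$. The coefficients of $\zeta_i$ and $\zeta_0$ are therefore at least $cN_i$ and $cJ^d$. Choose $K_1$ and then $K_0$ large. Each $Z_i$, including $Z_0$, then has the sign of $\zeta_i$ on the two faces of the parameter box where $\zeta_i$ is extreme.

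The Poincaré–Miranda theorem [4] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ with this sign property has a zero. Fix such a $\zeta$. Every $\psi_i$ is then periodic.

It remains to prove that, for each agent,

$$G(t_0,t_1):=\psi^{t_1}-\psi^{t_0}-\langle y^{t_0},g^{t_1}-g^{t_0}\rangle=\sum_{t=t_0}^{t_1-1}\langle y^t-y^{t_0},\dot g^t\rangle\ge0.\tag{17}$$

For $t_1<t_0$ the sum means $-\sum_{t=t_1}^{t_0-1}$. Idle iterations can be ignored.

*Step 4: two states in the same session.* Property 3 of the plan and (15) give $\langle a^\nu,\eta^\nu\rangle\ge1$ for large $J$. Take the inner product of (14) with $\eta^\nu$. Using properties 1 and 2 and (15), we get

$$h(\tau-A)\langle b^\nu,\eta^\nu\rangle=M\langle Y^{\nu+1},\pi^{\nu-1}\rangle+O(K_0)\ge cM-CK_0.$$

For large $M$ this gives $\langle b^\nu,\eta^\nu\rangle\ge1/\tau$. Hence, in iteration $r$ of the session,

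$$\langle y^{t+1}-y^t,\eta^\nu\rangle\ge h\Big(\omega_r+\frac{1-\omega_r}\tau\Big)-\varepsilon\Big(\omega_r+\frac1\tau\Big)\|\eta^\nu\|^2\ge0.$$

Every $\dot g^t$ in the session is a nonnegative multiple of $\eta^\nu$. So (17) holds for any two states of one session, in either order and including its endpoints.

*Step 5: states in different sessions.* It suffices to consider $t_0$ among the states $r\le J$ of a session $\nu$. Indeed, for $J\le r\le\tau$ the values of $g$ and $\psi$ are constant, while $y$ moves along a segment that ends at state 0 of the agent's next session. The function $G$ is affine along this segment.

Since $G$ is periodic in $t_1$, we may assume that $t_1$ lies in one of the sessions $\nu-N/2+1,\dots,\nu+N/2$.

Suppose first that $t_1$ lies in session $k+1>\nu$. Write $g^{t_1}=(1-w)\tilde\pi^k+w\tilde\pi^{k+1}$ with $w\in[0,1]$, and put $\ell=k-\nu+w$. By Step 4, the part of (17) up to the end of session $\nu$ is nonnegative. In the next two displays, sums over $t$ cover the remaining part, along which the price travels a distance $O(\ell)$. First,

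$$\sum_t\langle g^t-g^{t_0},\dot g^t\rangle=\tfrac12\|g^{t_1}-\tilde\pi^\nu\|^2+O(\ell).\tag{18}$$

Second, (16) gives

$$\sum_t\langle\lambda^t-\lambda^{t_0},\dot g^t\rangle=M\sum_{j=\nu+1}^{k}\langle Y^\nu-Y^j,\eta^j\rangle+Mw\langle Y^\nu-Y^{k+1},\eta^{k+1}\rangle+O(K_0\ell).\tag{19}$$

Split $\eta^j$ into $\pi^j-\pi^{j-1}$ and $\delta^j-\delta^{j-1}$. By property 2, the first parts contribute exactly

$$M\langle Y^\nu,(1-w)\pi^k+w\pi^{k+1}\rangle.$$

For the second parts, summation by parts, property 1, and (15) bound the contribution of the complete sessions by $C(k-\nu)$ in absolute value. The last session contributes at most $Cw(k+1-\nu)\le C\ell$ in absolute value.

Subtracting (18) from (19) and using convexity of the squared norm, we obtain $G(t_0,t_1)\ge(1-w)F_k+wF_{k+1}$, where

$$F_j=M\langle\pi^j,Y^\nu\rangle-CK_0(j-\nu)-\tfrac12\|\tilde\pi^j-\tilde\pi^\nu\|^2.$$

Here $F_\nu=0$. For $\nu<j\le\nu+N/2$ we have $|j-\nu|_N=j-\nu$ and $j\not\equiv\nu-1,\nu$. Property 2 then gives $F_j\ge0$ for large $M$.

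Now suppose that $t_1$ lies in session $k<\nu$. Write $g^{t_1}=(1-w)\tilde\pi^k+w\tilde\pi^{k-1}$ and $\ell=\nu-1-k+w$. By Step 4, the part of (17) back to the start of session $\nu$ is nonnegative. For the remaining signed sum, (18) holds with $\tilde\pi^{\nu-1}$ in place of $\tilde\pi^\nu$. The right side of (19) becomes

$$-M\sum_{j=k+1}^{\nu-1}\langle Y^\nu-Y^j,\eta^j\rangle-Mw\langle Y^\nu-Y^k,\eta^k\rangle+O(K_0\ell).$$

The same splitting shows that this equals $M\langle Y^\nu,(1-w)\pi^k+w\pi^{k-1}\rangle+O(K_0\ell)$. Thus $G(t_0,t_1)\ge(1-w)F'_k+wF'_{k-1}$, where

$$F'_j=M\langle\pi^j,Y^\nu\rangle-CK_0(\nu-1-j)-\tfrac12\|\tilde\pi^j-\tilde\pi^{\nu-1}\|^2.$$

Here $F'_{\nu-1}=0$, and properties 1 and 2 give $F'_j\ge0$ for $\nu-N/2\le j<\nu-1$ when $M$ is large. This proves (17). □

### Proof of Theorem 4.1.

*The network.* Fix $d$ and the terminals, to be specified at the end. A period in Lemma 4.2 has at most $C_1J^{d+2}$ iterations, where $C_1$ depends only on $n$. Take the largest odd $J$ with $C_1J^{d+2}\le\kappa$, so that

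$$J^d\ge c\,\kappa^{d/(d+2)}.\tag{20}$$

Let $t=1$ be the end of a session with position $J^d\mathbf e_{d+1}$. Append iterations without edges to each period, so that it has length exactly $\kappa$. The courier meets every agent in every period, so Assumption 2.1 holds with $T_z=1+(z-1)\kappa$. Put $B=\sum_i\lambda_i^1$.

*The utilities.* With $y_i^t=\lambda_i^t-g_i^t$, define

$$\Psi_i(g)=\max_{1\le t\le2p\kappa+1}\big\{\psi_i^t+\langle y_i^t,g-g_i^t\rangle\big\},\qquad\varphi_i=\big(\Psi_i+\tfrac12\|\cdot\|^2\big)^*,\qquad f_i=-\varphi_i,$$

where the star denotes the convex conjugate. As the conjugate of a 1-strongly convex function, $\varphi_i$ is convex with a 1-Lipschitz gradient.

By Lemma 4.2(3), $\Psi_i(g_i^t)=\psi_i^t$ and $y_i^t\in\partial\Psi_i(g_i^t)$ throughout this range of $t$. Hence $\nabla\varphi_i(\lambda_i^t)=g_i^t$. Rule (2), started at $\lambda^1$, therefore follows the prescribed trajectory for $2p$ windows.

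*The initial gap.* Let $H_i$ be the convex hull of the points $y_i^t$ in this range, and let $\beta_i=\max_t(\psi_i^t-\langle y_i^t,g_i^t\rangle)$. Then $\Psi_i$ is at most $\beta_i$ plus the support function of $H_i$. Conjugation gives

$$\varphi_i(x)\ge\tfrac12\operatorname{dist}(x,H_i)^2-\beta_i.\tag{21}$$

So an optimum exists and $D<\infty$.

Write $C_\kappa$ for constants that may depend on $n$ and $\kappa$ but not on $p$. The $l$th price coordinate of a terminal is $0$ or $q_l$, so Lemma 4.2(1) gives $\beta_i\le C_\kappa+CpJ^d$. The value

$$\varphi_i(\lambda_i^1)=\langle\lambda_i^1,g_i^1\rangle-\psi_i^1-\tfrac12\|g_i^1\|^2$$

does not depend on $p$. Therefore, for $p\ge p_0(n,\kappa)$,

$$\Delta_1\le CpJ^d.\tag{22}$$

*The first instance.* Take $d=\lfloor n/2\rfloor-1$, so that $d/(d+2)=\alpha_n$. Place the anchors at $0$ and use escorts $\pm1$ as terminals. At each time $T_z$, price coordinate $d+1$ is at least $J^d-1$ for the courier and is zero for an anchor. Hence $\Delta_1>0$ and, by (22),

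$$\|\tilde v^{T_z}\|^2\ge cJ^{2d}\ge cJ^d\Delta_1/p\qquad(z\le p).$$

The first claim follows from (20).

*The second instance.* Let $n\ge5$ and $d=\lfloor(n-1)/2\rfloor-1$, so that $d/(d+2)=\alpha_{n-1}$. There are at least two anchors. Place one at each end and use them as terminals. Their prices differ by at least $J^d$ throughout the $2p$ windows. As before, this gives $\Delta_1>0$ and the bound on $\min_t\|\tilde v^t\|^2$.

Now $q_l=J^d$, so the terminals' allocations change by only $O(1)$ per period. Thus $H_i$ has diameter at most $C_\kappa+Cp$. By (21), every point of the initial level set satisfies $\operatorname{dist}(\lambda_i,H_i)^2\le C_\kappa+CpJ^d$. It follows that $D\le Cp$ for $p\ge p_0(n,\kappa)$.

By Lemma 4.1(1), (3) and Lemma 4.2(2), the first iteration of every session has $\mathcal E_t\ge c$. Windows $p+1,\dots,2p$ contain at least $cpJ^d$ sessions. By (6), the gain still to be made at time $T_{p+1}$ satisfies

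$$\Delta_{T_{p+1}}\ge cpJ^d\ge cJ^dD^2/p.$$

Together with (20), this proves the last claim. □

## REFERENCES

[1] T. T. Doan and A. Olshevsky, *Distributed resource allocation on dynamic networks in quadratic time*, Systems Control Lett., 99 (2017), pp. 57–63.

[2] Y. C. Ho, L. Servi, and R. Suri, *A class of center-free resource allocation algorithms*, Large Scale Systems, 1 (1980), pp. 51–62.

[3] E. Kopecká and V. Müller, *A product of three projections*, Studia Math., 223 (2014), pp. 175–186.

[4] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly, 104 (1997), pp. 545–550.

[5] H. Lakshmanan and D. P. de Farias, *Decentralized resource allocation in dynamic networks of agents*, SIAM J. Optim., 19 (2008), pp. 911–940.

[6] H. Liu and X. Wu, *Anderson acceleration for distributed constrained optimization over time-varying networks*, preprint, arXiv:2601.12398, 2026.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, *On distributed averaging algorithms and quantization effects*, IEEE Trans. Automat. Control, 54 (2009), pp. 2506–2517.

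[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[9] M. Sakai, *Strong convergence of infinite products of orthogonal projections in Hilbert space*, Appl. Anal., 59 (1995), pp. 109–120.

[10] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[11] X. Wu and J. Lu, *Fenchel dual gradient methods for distributed convex optimization over time-varying networks*, IEEE Trans. Automat. Control, 64 (2019), pp. 4629–4636.

[12] L. Xiao and S. Boyd, *Optimal scaling of a gradient method for distributed resource allocation*, J. Optim. Theory Appl., 129 (2006), pp. 469–488.
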